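# Global Noise Benefits in Expectation–Maximization Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper proves that noise injection can take the Expectation–Maximization (EM) algorithm to the *global* maximum of a mixture likelihood in polynomial time. The data come from $k$ Gaussians with a known common covariance, unknown weights, and affinely independent means. The sub-populations may overlap heavily. The noise combines random signs with Gaussian noise whose covariance matches the second moment of the means. EM fits exactly $k$ means to the noisy data and then continues on the clean data. It converges to the global maximum-likelihood estimate from every suitably nondegenerate start. Noiseless EM can fail forever on the same data from the same start.

## 1. Preview of Results

The goal of this paper is a noise benefit that changes *where* EM converges. Osoba's dissertation [1] gives a condition under which noise in the data improves an EM iteration on average. That condition does not keep EM away from poor local maxima. The dissertation's third chapter closes by asking which noise shape is best. It also conjectures that impulsive noise may help EM find global maximum-likelihood (ML) estimates. We construct a noise that provably finds them.

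**Theorem [Global Noise Benefit, informal]:** *Suppose a mixture of $k$ unit-covariance Gaussians has affinely independent means. Then polynomially many noisy EM iterations on polynomially many samples lead with high probability to a point from which ordinary EM converges geometrically to the global ML estimate.*

Theorem 1 is the precise statement. Theorem 2 describes how the noise removes bad local maxima. Theorem 3 gives mixtures where the noisy algorithm succeeds while noiseless EM stays trapped with probability $1-e^{-\Omega(\sqrt k)}$.

§2 reviews the model and earlier work. §3 presents the algorithm and Theorem 1. §4 through §6 prove that theorem. §7 compares noisy and noiseless EM.

## 2. EM for Gaussian Mixture Models

### 2.1 Formulation

The data $y_1,\dots,y_n$ are independent samples of $\sum_{i=1}^k w_i^*\mathcal N(\mu_i^*,I_d)$ with $k\ge2$. Any known common covariance reduces to this case. Noiseless EM [3] updates $\vartheta=(\mu,w)$ by

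$$r_{ij}=\frac{w_je^{-|y_i-\mu_j|^2/2}}{\sum_l w_le^{-|y_i-\mu_l|^2/2}},\qquad w_j^+=\frac1n\sum_i r_{ij},\qquad \mu_j^+=\frac{\sum_i r_{ij}y_i}{nw_j^+}.\tag{1}$$

Append a bias coordinate to get $x_i=(y_i,1)$ and $m_i^*=(\mu_i^*,1)$ in $\mathbb R^{D}$ with $D=d+1$. Put $I_0=\operatorname{diag}(1,\dots,1,0)$ and

$$M=\sum_i w_i^*m_i^*m_i^{*T}=\mathbb E[xx^T]-I_0 .$$

The means are affinely independent exactly when $M$ has rank $k$. Let $P$ project orthogonally onto its range. We measure problem size by any number $K$ such that

$$d,\ k,\ |\mu_i^*|,\ 1/w_i^*\le K\quad\text{and the $k$th largest eigenvalue of $M$ is at least }1/K.\tag{2}$$

A start is *admissible* if $w_j\ge1/K$ and $|\mu_j|\le K$ for all $j$ and the matrix with columns $P(\mu_j,1)$ has $k$th singular value at least $1/K$. Such a start need not be near the true parameters. Lemma 8 shows that $k$ data points qualify after a polynomial increase of $K$.

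The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm and $\|\cdot\|$ the operator norm. **We write $a\lesssim a'$ or $a=O(a')$ if $|a|\le K^ca'$ for an absolute constant $c$.** So $a\gtrsim1$ means $a\ge K^{-c}$. "Small enough" means at most a suitable $K^{-c}$ and "large enough" means at least a suitable $K^c$.

### 2.2 A Brief History of Global EM Convergence

EM converges globally for balanced mixtures of two Gaussians [5], [6]. C. Jin et al. [7] found bad local maxima with three or more equally weighted components. Zhou et al. [8] obtained polynomial-time convergence of gradient EM by using extra components and large separation. Zhang et al. [9] showed that a related scheme can need separation near $\sqrt d$. Balanov and Bendory [10] proved global convergence of population EM with free weights in one dimension. They also exhibited exponential time and sample barriers. We know of no earlier polynomial-time global guarantee for EM with exactly $k$ fitted means for general $k$.

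Annealing [11] and data perturbation [12] are established heuristics for avoiding local maxima. Osoba and Kosko [2] extended the noise condition of [1] to multiplicative noise.

Hsu and Kakade [13] learn spherical mixtures with linearly independent means in polynomial time by a spectral method. So the novelty here is the behavior of EM under noise and not the tractability of the model.

Our proof uses several earlier ideas:

- Whitening followed by a fourth-order rotation is classical in independent component analysis [14].
- Katsevich and Bandeira [15] and Fan et al. [16] showed that high-noise likelihoods reduce to moment matching.
- Boumal [17] and D. Jin [18] proved that $\sum Q_{ij}^4$ has no spurious local maxima on the orthogonal group. Lemma 3 adapts the pivot of [18].
- The two-trajectory argument in Lemma 6 follows the idea of [19].

## 3. The Matched-Noise EM Algorithm

**Algorithm 1: Matched-Noise EM**

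**Input:** the data, a start $(\mu,w)$, a noise level $\sigma$, and an integer $R$.

1. **Matching Step:** Form $\frac1n\sum_ix_ix_i^T-I_0$. Keep its eigenvectors and its $k$ largest eigenvalues. Set the other eigenvalues to $1$. Call the result $\hat C$. Put $m_j=(\mu_j,1)$.
2. Perform $R$ *rounds*. Each round has one N-Step and then $R$ pairs of E- and M-Steps.
   - **N-Step:** $\tilde x_i\leftarrow s_i(x_i+N_i)$ with fresh independent uniform signs $s_i$ and $N_i\sim\mathcal N(0,\sigma^2\hat C-I_0)$.
   - **E-Step:** $r_{ij}^\pm\propto w_j\,\mathcal N(\tilde x_i;\pm m_j,\sigma^2\hat C)$, normalized over $(j,\pm)$.
   - **M-Step:** $w_j\leftarrow\frac1n\sum_i(r_{ij}^++r_{ij}^-)$ and then $m_j\leftarrow\frac1{nw_j}\sum_i(r_{ij}^+-r_{ij}^-)\tilde x_i$.
3. **Cooling Step:** Divide each $m_j$ by its last coordinate to get $(\mu_j,1)$. Continue with noiseless EM (1).

Each round is exact EM for the noisy samples with the signs as extra missing data. All $D$ coordinates of $m_j$ are free. Unlike the algorithm of [1], this one uses the noisy samples in both steps and does not screen the noise. We count any undefined step as a failure.

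**Theorem 1 [Global Noise Benefit]:** *There are absolute constants $c_1,\dots,c_4$ with the following property. Suppose (2) holds and*

$$\sigma=K^{c_1},\qquad R=\lceil K^{c_2}\rceil,\qquad K^{c_3}\le n\le e^K .$$

*The start may depend on the data but not on the noise. Then the following hold with probability at least $1-1/K$, up to relabeling.*

*(a) The likelihood of $y_1,\dots,y_n$ has a unique global maximizer $\hat\vartheta$. It satisfies $|\hat\vartheta-\vartheta^*|\le K^{c_4}/\sqrt n$.*

*(b) If the start is admissible then the $t$th noiseless iterate of Algorithm 1 satisfies $|\vartheta_t-\hat\vartheta|\le\exp(-t/K^{c_4})$ for all $t\ge0$.*

Larger samples are covered by increasing $K$ to $\ln n$.

### 3.1 Intuition on the Global Noise Benefit

Strong Gaussian noise makes the likelihood weigh low-order moments far above high-order ones. The random signs remove all odd moments. So EM first matches the second moment and then the fourth.

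The matched covariance makes the weighted true means orthonormal in the geometry of the noise. Matching the second moment then leaves only a rotation and the weights undetermined. The fourth-moment error has no bad local minimum in these variables. Each fresh noise draw has a fixed chance of pushing EM off a saddle point. The bias coordinate restores the signs at the end.

## 4. The Geometry of the Noisy Likelihood

Put $\varepsilon=1/\sigma$ and $h=\varepsilon^2$. Change variables to $z_i=\varepsilon\hat C^{-1/2}\tilde x_i$ and $v_j=\hat C^{-1/2}m_j$. Write $\theta=(v,w)$. A round is then EM for $\ell(\theta)=\frac1n\sum_i\ln\rho_\theta(z_i)$, where

$$\rho_\theta(z)=\sum_jw_j\cosh(\varepsilon\langle v_j,z\rangle)\,e^{-h|v_j|^2/2}$$

is the model density relative to the standard normal law. Let $\mathbb E_0$ denote standard normal expectation.

The population version of $\hat C$ is $C=M+I-P$. Put $v_i^*=C^{-1/2}m_i^*$ and $\rho_*=\rho_{\theta^*}$. Define the population log-likelihood and its scaled deficit by

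$$L(\theta)=\mathbb E_0[\rho_*\ln\rho_\theta],\qquad \Psi(\theta)=h^{-4}\big(L(\theta^*)-L(\theta)\big)\ge0 .$$

Let $u_j=\sqrt{w_j}\,v_j$ and $\lambda_j=1/w_j$. The $k$ vectors $u_i^*$ satisfy $\sum_iu_i^*u_i^{*T}=P$ and so are orthonormal. Use an orthonormal basis that begins with them. Split $U=(u_1,\dots,u_k)$ into its top $k\times k$ block $A$ and its bottom block $B$. Define the moments and their errors by

$$T_q=\sum_jw_jv_j^{\otimes q},\qquad E=T_2-T_2^*=UU^T-P,\qquad F=T_4-T_4^* .$$

Note that $T_4=\sum_j\lambda_ju_j^{\otimes4}$.

Let $\Theta(b)=\{\theta:w_j\ge1/b,\ |v_j|\le b\}$. We always have $K\le b\lesssim1$. Derivatives in $w$ are tangent to the simplex. Hidden factors may depend on $b$. They depend on $h$ only in Lemma 6 and never on $R$ or $n$.

### 4.1 Moments and the Likelihood

**Lemma 1 [Moments Identify the Mixture]:** *Suppose $|E|$ is small enough.*

*(a) $A=Q(I+S)$ with $Q$ orthogonal, $S$ symmetric, and $|S|+|B|\lesssim|E|$. Also $\lambda_j\lesssim1+|F|$ and $|v_j|^2\le2\lambda_j$.*

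*(b) If $|F|$ is also small enough then $|\theta-\theta^*|\lesssim|E|+|F|$ up to relabeling and sign changes of the $v_j$.*

*(c) If $\theta\in\Theta(b)$ then $|\partial_\xi T_2|+|\partial_\xi T_4|\gtrsim|\xi|$ in every direction $\xi$.*

*Parts (a) and (b) do not depend on $b$.*

**Proof.** (a) The matrices $AA^T-I$ and $BA^T$ are blocks of $E$. So the singular values of $A$ are $1+O(|E|)$ and $B=O(|E|)$. The polar decomposition gives $Q$ and $S$. Thus $\frac12\le|u_j|^2\le2$. Contracting $F$ with $I\otimes I$ gives $\sum_j\lambda_j|u_j|^4\le\sum_i\lambda_i^*+D|F|$.

(b) Replacing $(A,B)$ with $(Q,0)$ changes $F$ by $O(|E|)$. The squared norm of the new $F$ is

$$\begin{aligned}f(Q,w)&=\sum_j\lambda_j^2+\sum_i\lambda_i^{*2}-2\sum_{ij}\lambda_i^*\lambda_jQ_{ij}^4\\&=\sum_{ij}Q_{ij}^2(\lambda_j-\lambda_i^*)^2+2\sum_{ij}\lambda_i^*\lambda_jQ_{ij}^2(1-Q_{ij}^2).\end{aligned}\tag{3}$$

So $f\lesssim(|E|+|F|)^2$. The last sum shows that each column has an entry with $Q_{ij}^2\ge1-f/2>\frac12$. These entries lie in different rows. The other sum gives $(\lambda_j-\lambda_i^*)^2\le2f$ for each of them.

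(c) The coordinates $(U,\lambda)$ and $(v,w)$ have comparable differentials on $\Theta(b)$. Suppose first that $U$ is orthonormal. Let dots denote derivatives along $\xi$. Then for all $x\perp u_j$

$$\dot T_4(u_j,u_j,u_j,x)=\lambda_j\langle\dot u_j,x\rangle,\qquad \dot T_2(u_j,u_j)=2\langle\dot u_j,u_j\rangle,$$

$$\dot T_4(u_j,u_j,u_j,u_j)=\dot\lambda_j+4\lambda_j\langle\dot u_j,u_j\rangle .$$

These equations bound $\dot u_j$ and $\dot\lambda_j$ as claimed. Part (a) shows that the general differential differs from such a differential by $O(|E|)$. ∎

**Lemma 2 [High-Noise Expansion]:** *Let $h$ be small enough and put $\tilde E=E/h$. Then on $\Theta(b)$*

$$\Psi=\tfrac14|\tilde E|^2+\tfrac1{48}|F|^2+h\big(a_2[\tilde E,\tilde E]+a_1[\tilde E]+a_0\big).\tag{4}$$

*Here $a_2$ is bilinear and $a_1$ is linear. The coefficients $a_q(\theta)$ and their first two derivatives are $O(1)$.*

**Proof.** Call a function *tame* if it and its first two $\theta$-derivatives are $O((1+|z|)^ce^{c\varepsilon b|z|})$ for an absolute $c$. Products of tame functions are tame. Their expectations and the derivatives of those expectations are $O(1)$ for small enough $\varepsilon$.

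Let $H_q$ be the Hermite tensors. Their generating function and Taylor's theorem in $\varepsilon$ give

$$\rho_\theta=1+h\cdot\text{tame},\qquad \rho_\theta-\rho_*=hX+h^2Y+h^3\cdot\text{tame},$$

with $X=\langle E,H_2\rangle/2$ and $Y=\langle F,H_4\rangle/24$. Taylor's theorem for $x\ln x$ gives

$$h^4\Psi=\mathbb E_0\Big[(\rho_\theta-\rho_*)^2\int_0^1\frac{(1-s)\,ds}{(1-s)\rho_\theta+s\rho_*}\Big].$$

Both densities are at least $e^{-hb^2/2}\ge\frac12$. So the integral equals $\frac12+h\cdot\text{tame}$. Hermite orthogonality gives $\mathbb E_0X^2=|E|^2/2$, $\mathbb E_0XY=0$, and $\mathbb E_0Y^2=|F|^2/24$. Each remaining term has the form $h^3X^2$, $h^4X$, or $h^5$ times a tame function. ∎

Equation (4) implies that the first two derivatives of $L$ are $O(h^2)$ on $\Theta(b)$.

### 4.2 Ascent Directions

**Lemma 3 [Weighted Pivot]:** *Let $\varphi(Q)=\sum_{ij}W_{ij}Q_{ij}^4$ with $1\le W_{ij}\le\bar W$. Let $0<\delta<1/(k\bar W)$. Suppose some column of the orthogonal matrix $Q$ has no entry with $Q_{ij}^2\ge1-\delta$. Then there is a skew matrix $\Omega$ with $|\Omega|\le2$ such that $\varphi''+|\varphi'|\ge4\delta^2/k$ along $Qe^{t\Omega}$ at $t=0$.*

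**Proof.** Maximize $W_{ij}Q_{ij}^2$ over the entries with $Q_{ij}^2<1-\delta$. Relabel so that $(1,1)$ attains the maximum $\omega$. Put $m=Q_{11}$ and $s=1-m^2>\delta$.

The hypothesis gives $\omega\ge1/k$ and so $m^2>\delta$. Thus all other entries in row 1 and column 1 took part in the maximization. Their total contribution $X$ to $\varphi$ is therefore at most $2\omega s$.

Put $a=Qe_1$, $a'=Q^Te_1$, and $\Omega=a'e_1^T-e_1a'^T$. Direct multiplication gives

$$Q'=e_1e_1^T-aa'^T,\qquad Q''+mQ'=2m\,e_1e_1^T-e_1a'^T-ae_1^T .$$

The second matrix equals $-Q_{ij}$ on the entries counted in $X$ and vanishes elsewhere. Hence

$$\varphi''+m\varphi'=12\sum_{ij}W_{ij}Q_{ij}^2(Q'_{ij})^2-4X\ \ge\ 12\omega s^2+4(3m^2-1)X .$$

This is at least $12\omega s^2$ if $3m^2\ge1$. Otherwise it is at least $4\omega s(1+3m^2)$. Both bounds exceed $4\delta^2/k$. ∎

**Theorem 2 [Noise Removes Bad Local Maxima]:** *Fix $\Psi_1\lesssim1$. Take $b$ large enough. Then take any $\tau\le1$ with $\tau\gtrsim1$. Then take $h$ small enough. Every $\theta\in\Theta(b)$ with $\Psi(\theta)\le\Psi_1$ has the following properties.*

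*(a) $|\tilde E|^2/8+|F|^2/48\le\Psi(\theta)+\tau$ and $\theta\in\Theta(b/2)$.*

*(b) If $\Psi(\theta)\ge\tau$ then $|\nabla L(\theta)|\gtrsim h^4$ or $\nabla^2L(\theta)$ has a positive eigenvalue $\gtrsim h^4$.*

**Proof.** (a) The remainder in (4) is at most $\tau+|\tilde E|^2/8$ in absolute value for small enough $h$. This gives the inequality. Lemma 1(a) now bounds $\lambda_j$ and $|v_j|$ in terms of $K$ and $\Psi_1$ alone. Take $b$ above twice these bounds.

(b) Lemma 1(a) lets us write $A=Q(I+h\tilde S)$ and $B=h\tilde B$ with $|\tilde S|,|\tilde B|\lesssim1$. Then $\tilde E$ is a polynomial in $(Q,\tilde S,\tilde B,h)$. Its squared norm at $h=0$ is $4|\tilde S|^2+2|\tilde B|^2$. So (4) becomes

$$\Psi=|\tilde S|^2+\tfrac12|\tilde B|^2+\tfrac1{48}f(Q,w)+O(h).\tag{5}$$

The error bound also holds for the first two derivatives in $(Q,\tilde S,\tilde B,w)$. We may assume that the error is at most $\tau/3$. Fix a small enough $\delta\gtrsim1$ that does not depend on $h$. There are three cases.

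*Case 1:* $|\tilde S|^2+\frac12|\tilde B|^2\ge\tau/3$. Scale $\tilde S$ and $\tilde B$ by $1-t$. The main part of (5) has derivative at most $-2\tau/3$.

In the remaining cases $f\ge16\tau$.

*Case 2:* Some column of $Q$ has no entry with $Q_{ij}^2\ge1-\delta$. Apply Lemma 3 to (3) with $W_{ij}=\lambda_i^*\lambda_j$. Then $|f'|\ge4\delta^2/k$ or $f''\le-4\delta^2/k$ along a rotation.

*Case 3:* Each column $j$ has such an entry in a row $\pi(j)$. Then $\pi$ is a permutation. The function $f$ agrees with $f_0=\sum_j(\lambda_j-\lambda^*_{\pi(j)})^2$ up to $O(\delta)$, and so does its $w$-gradient. Thus $f_0\ge\tau$. Move the weights along $w_j+t(w^*_{\pi(j)}-w_j)$. Then

$$f_0'=-2\sum_j\frac{w^*_{\pi(j)}}{w_j}\big(\lambda_j-\lambda^*_{\pi(j)}\big)^2\le-\frac{2\tau}K .$$

So $f'\le-\tau/K$.

Now take $h$ small enough. Each case gives a curve with $|\theta'|+|\theta''|\lesssim1$ along which $|L'|\gtrsim h^4$ or $L''\gtrsim h^4$. The claim follows from $L''=\nabla^2L[\theta',\theta']+\langle\nabla L,\theta''\rangle$. ∎

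## 5. Sample Size Effects

Let $\|\cdot\|_b$ be the largest norm on $\Theta(b)$ of a function and its first two derivatives.

We use the standard maximal inequality for Lipschitz classes [20, Example 19.7 and Corollary 19.35]. Suppose a family of functions has an index set of diameter $\Delta$ in $\mathbb R^p$. Suppose the functions are bounded by $G$ and are $G$-Lipschitz in the index. Then their i.i.d. sample means have expected maximal deviation at most $c(1+\Delta)\sqrt{p\,\mathbb EG^2/n}$.

**Lemma 4 [Uniform Approximation]:** *Let $h$ be small enough and let $n\le e^K$ be large enough. There is an $\eta$ with $n^{-1/2}\le\eta\lesssim n^{-1/2}$ such that the data satisfy*

$$\max_i|x_i|\lesssim1,\qquad|\hat C-C|\lesssim n^{-1/2},\qquad\mathbb E\big[\,\|\ell-L\|_b\ \big|\ \text{data}\,\big]\le\eta$$

*with probability at least $1-1/(4K)$.* We call such data *typical*.

**Proof.** Gaussian concentration gives the first bound. Chebyshev's inequality shows that the matrix formed in the Matching Step is within $O(n^{-1/2})$ of $M$. The Weyl and Davis–Kahan inequalities then give the second bound.

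The function $\ln\rho_\theta(z)$ is a log-sum-exp of the $2k$ functions $\ln(w_j/2)\pm\varepsilon\langle v_j,z\rangle-h|v_j|^2/2$. So its partial derivatives in $(\theta,z)$ of order at most three are $O((1+|z|)^3)$ on $\Theta(b)$. Write

$$z_i=s_i\Big(\varepsilon\hat C^{-1/2}x_i+\big(I-h\hat C^{-1/2}I_0\hat C^{-1/2}\big)^{1/2}G_i\Big)\tag{6}$$

with standard normal $G_i$. Replacing $\hat C$ with $C$ moves $z_i$ by $O(n^{-1/2}(1+|G_i|))$ when the first two bounds hold. It makes the $z_i$ i.i.d. with density $\rho_*$.

The maximal inequality therefore bounds the expectation of $\|\ell-L\|_b$ on that event by $O(n^{-1/2})$. Markov's inequality over the data gives the third bound. ∎

## 6. Convergence Properties

### 6.1 The EM Step

EM is a scaled gradient step [4]. Differentiating $\ell$ gives $\nabla_{v_j}\ell=hw_j^+(v_j^+-v_j)$ and $w^+-w=(\operatorname{diag}w-ww^T)\nabla_w\ell$. So

$$\theta^+=\theta+\Pi(\theta,p)\,p,\qquad p=\nabla\ell(\theta).\tag{7}$$

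The matrix $\Pi$ is block diagonal with blocks $I/(hw_j^+)$ and $\operatorname{diag}w-ww^T$.

Suppose $\theta\in\Theta(b)$ and $|p|\le\frac14$. Then $w_j^+\ge w_j/2$ and the eigenvalues of $\Pi$ on the tangent space lie in $[1/b,2b/h]$. The EM ascent property and Pinsker's inequality give

$$\ell(\theta^+)-\ell(\theta)\ge\sum_jw_j^+\Big(\ln\frac{w_j^+}{w_j}+\frac h2|v_j^+-v_j|^2\Big)\ge\frac h{4b}|\theta^+-\theta|^2 .\tag{8}$$

Equations (7) and (8) hold for noiseless EM with $h=1$.

Suppose also that $\|\ell-L\|_b\le h^3$. Then (4) gives $\nabla_{v_j}\ell=-h^2w_jEv_j+O(h^3)$ and $\nabla_w\ell=O(h^2)$. So

$$w^+=w+O(h^2),\qquad U^+=U-hEU+O(h^2).\tag{9}$$

### 6.2 Matching the Second Moment

**Lemma 5 [Entry Lemma]:** *There are $b_0,\Psi_0\lesssim1$ with the following property. Let $h$ be small enough and $n$ large enough. Suppose the data are typical and $\|\ell-L\|_{b_0}\le h^3$. Then EM takes any admissible start to a point of $\Theta(b_0)$ with $\Psi\le\Psi_0$ within $O(h^{-1}\ln h^{-1})$ steps.*

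**Proof.** Let $a$ and $\bar a$ be the smallest and largest singular values of $A$. Let $\beta=\|B\|$. The matrix $C$ commutes with $P$. So admissibility gives $a\gtrsim1$ and $\bar a,\beta\le\beta_0$ at the start for some $2\le\beta_0\lesssim1$. Put $b_0=4K\beta_0$.

Equation (9) gives the following on $\Theta(b_0)$ up to errors $O(h^2)$:

$$A^+=A\big(I+h(I-A^TA)\big)(I-hB^TB),\qquad B^+=B(I-hB^TB)(I-hA^TA).$$

Therefore

$$\begin{aligned}\bar a^+&\le\bar a+h\bar a(1-\bar a^2)+O(h^2),\\ a^+&\ge a+ha(1-a^2-\beta^2)-O(h^2),\\ \beta^+&\le\beta-h\beta(a^2+\beta^2)+O(h^2).\end{aligned}$$

Each right side increases in its own variable. So $\bar a$ and $\beta$ stay at most $\beta_0$. The weights move by $O(h\ln h^{-1})\le1/(2K)$ over the stated number of steps. Thus the iterates stay in $\Theta(b_0)$.

Four stages follow. Each takes $O(h^{-1}\ln h^{-1})$ steps and its conclusion persists.

1. While $\beta>\frac12$ it falls by at least $h/16$ per step and $a/\beta$ does not decrease. So we reach $\beta\le\frac12$ with $a\gtrsim1$.
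2. Then $a$ grows by a factor of at least $1+h/4$ per step until $a\ge\frac12$.
3. Then $\beta^+\le(1-h/4)\beta+O(h^2)$. So we reach $\beta=O(h)$.
4. Then the positive parts of $1-a$ and $\bar a-1$ contract by the factor $1-h/2$ up to errors $O(h^2)$. So both become $O(h)$.

Now $|E|\lesssim h$. Equation (4) gives $\Psi\lesssim1$. ∎

### 6.3 Escaping Saddle Points

Take $\Psi_1$, $b$, and $\tau$ as in Theorem 2. Fix $h$ as a small enough power of $1/K$. Hidden factors in the next lemma may depend on this power.

**Lemma 6 [Fresh Noise Gives Progress]:** *There are $g\gtrsim1$ and $t_0\lesssim1$ with the following property. Let $n$ be large enough and let the data be typical. Suppose $\theta_0\in\Theta(b)$ and $\tau\le\Psi(\theta_0)\le\Psi_1$. Then a round of at least $t_0$ steps from $\theta_0$ raises its own log-likelihood $\ell$ by at least $g$ with probability at least $1/50$ over its noise.*

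**Proof.** Write the lower bound of Theorem 2(b) as $b\gamma$ with $\gamma\gtrsim1$. We will choose a small enough radius $\delta\gtrsim1$ with $\delta<\gamma$. The $\delta$-ball about $\theta_0$ then lies in $\Theta(b)$. Take $n$ so large that $200\eta\le\min(\delta,h^3)$. Each noise draw satisfies $\|\ell-L\|_b\le100\eta$ with probability at least $0.99$.

Suppose $|\nabla L(\theta_0)|>\delta$. Then the first step on that event has length at least $\delta/(2b)$. Inequality (8) gives the claim. So assume $|\nabla L(\theta_0)|\le\delta$.

Put $\Pi_0=\Pi(\theta_0,0)$ and

$$J=I+\Pi_0^{1/2}\,\nabla^2L(\theta_0)\,\Pi_0^{1/2}.$$

Lemma 2 and $\|\Pi_0\|\le b/h$ give $\|J-I\|\le\frac12$ because $h$ is small enough. So $\|J\|$ equals the top eigenvalue $\Lambda$ of $J$. Theorem 2(b) gives $\Lambda\ge1+\gamma$. Let $\xi$ be a unit top eigenvector.

Take two independent noise draws with log-likelihoods $\ell$ and $\ell'$. Put $\zeta=\Pi_0^{1/2}\nabla(\ell-\ell')(\theta_0)$.

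*The noise excites the unstable direction.* Let $V(z)$ be the derivative of $\ln\rho_\theta(z)$ at $\theta_0$ along $\xi'=\Pi_0^{1/2}\xi$. Then $\mathbb E_{\theta_0}V=0$. Also $\mathbb E_\theta H_q=\varepsilon^qT_q$ for $q=2,4$. So for every constant $c$

$$\varepsilon^q\partial_{\xi'}T_q=\mathbb E_{\theta_0}\big[(V-c)(H_q-\mathbb E_{\theta_0}H_q)\big].$$

The function $V$ is even. So we may drop the sign in (6). Then $z_i$ has a Gaussian law $\nu_i$ given the data. The law $\nu_i$ and the model components all approach the standard normal as $h$ falls. A Gaussian integral shows that the likelihood ratio of the model to $\nu_i$ has fourth moment at most $2$ under $\nu_i$ for small enough $h$.

Hölder's inequality now bounds the right side above by $O(\|V-c\|_{L^2(\nu_i)})$. Lemma 1(c) thus gives $\operatorname{Var}_{\nu_i}V\gtrsim1$ for every $i$.

The sum $n\langle\xi,\zeta\rangle=\sum_i(V(z_i)-V(z_i'))$ has independent symmetric terms with fourth moments $O(1)$. So its fourth moment is at most four times its squared variance for large enough $n$. The Paley–Zygmund inequality gives $|\langle\xi,\zeta\rangle|\ge\alpha\eta$ with probability at least $1/16$ for some $\alpha\le1$ with $\alpha\gtrsim1$.

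This bound and the $100\eta$ bounds for both draws hold together with probability at least $1/16-2/100>1/25$. Work on that event.

*The two trajectories separate.* Suppose both trajectories $\theta_t$ and $\theta_t'$ stay in the $\delta$-ball for $t\le t_0$. Their gradients $p_t$ and $p_t'$ are then $O(\delta)$. The map $(\theta,p)\mapsto\Pi(\theta,p)p$ has differential $(0,\Pi_0)$ at $(\theta_0,0)$ and second derivatives $O(1)$. The third derivatives of $L$ are $O(1)$ and so

$$p_t-p_t'=\nabla^2L(\theta_0)(\theta_t-\theta_t')+\nabla(\ell-\ell')(\theta_0)+O\big(\delta|\theta_t-\theta_t'|+\delta\eta\big).$$

Put $d_t=\Pi_0^{-1/2}(\theta_t-\theta_t')$. Then (7) gives $d_0=0$ and

$$d_{t+1}=Jd_t+\zeta+e_t,\qquad|\zeta|\le\kappa\eta,\qquad|e_t|\le\kappa\delta(|d_t|+\eta),\qquad|d_t|\le\kappa .$$

Here $1\le\kappa\lesssim1$ does not depend on $\delta$. Choose $t_0\lesssim1$ with $\alpha e^{-K}(1+\gamma)^{t_0-1}>2\kappa$. Then choose $\delta$ with $6\kappa^2\delta t_0\le\alpha$.

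Put $\Sigma_t=\sum_{s<t}\Lambda^s$. Note that $\Lambda^{t-1-s}\Sigma_s\le\Sigma_t$ for $s<t$. Induction on $t\le t_0$ gives $|d_t|\le2\kappa\eta\Sigma_t$ and

$$\Big|\sum_{s<t}J^{t-1-s}e_s\Big|\le\kappa\delta(2\kappa t+1)\eta\Sigma_t\le\tfrac12\alpha\eta\Sigma_t .$$

Hence $|\langle\xi,d_{t_0}\rangle|\ge\frac12\alpha\eta\Sigma_{t_0}>\kappa$ because $\eta\ge e^{-K}$. This contradicts $|d_{t_0}|\le\kappa$.

So one trajectory leaves the ball within $t_0$ steps. Its log-likelihood gains at least $h\delta^2/(4bt_0)$ by (8) and the Cauchy–Schwarz inequality. Later EM steps keep this gain. The two draws have the same law. So each gains this much with probability at least $1/50$. ∎

### 6.4 Removing the Noise

**Lemma 7 [Basin of the Global ML Estimate]:** *There is a $\delta_1\gtrsim1$ with the following property for large enough $n\le e^K$. With probability at least $1-1/(4K)$, Theorem 1(a) holds and noiseless EM converges as in Theorem 1(b) from every point within $\delta_1$ of $\vartheta^*$.*

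**Proof.** Let $\ell_0$ and $L_0$ be the noiseless sample and population log-likelihoods relative to the standard normal law. The argument of Lemma 4 gives $\max_i|y_i|\lesssim1$ and $\|\ell_0-L_0\|_{b'}\lesssim n^{-1/2}$ with the stated probability. Here $b'\lesssim1$ is large enough to cover the uses below.

Map $\vartheta$ to $\theta(\vartheta)$ by $v_j=C^{-1/2}(\mu_j,1)$. The Hermite tensors of $y$ have expectations $\sum_jw_j\mu_j^{\otimes q}$. So there is a vector $\mathcal T(y)$ of polynomials with degree at most four and coefficients $O(1)$ such that $\mathbb E_\vartheta\mathcal T=(T_2,T_4)$ at $\theta(\vartheta)$.

*Local convergence.* Differentiate this identity at $\vartheta^*$. The Cauchy–Schwarz inequality and Lemma 1(c) show that all eigenvalues of the Fisher information $-\nabla^2L_0(\vartheta^*)$ are $\gtrsim1$. The third derivatives of $L_0$ are $O(1)$. So $\ell_0$ is strongly concave with modulus $\gtrsim1$ on a ball of radius $\delta_0\gtrsim1$ about $\vartheta^*$. We can also arrange that $|\nabla\ell_0|\le\frac14$ there.

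We have $|\nabla\ell_0(\vartheta^*)|\lesssim n^{-1/2}$. So the ball has a unique maximizer $\hat\vartheta$. It is interior and lies within $O(n^{-1/2})$ of $\vartheta^*$.

Strong concavity and (7) make the three quantities

$$\ell_0(\hat\vartheta)-\ell_0(\vartheta),\qquad|\vartheta-\hat\vartheta|^2,\qquad|\vartheta^+-\vartheta|^2$$

comparable up to powers of $K$ on the ball. So EM never leaves the ball if it starts within a small enough distance $\delta_1$ of $\vartheta^*$. Inequality (8) shrinks the first quantity by a factor $1-K^{-c}$ at each step. This gives the stated rate.

*Global optimality.* Projecting a mean onto the convex hull of the data moves it closer to every sample. So a global maximizer $\vartheta$ exists over the closed weight simplex. Its means of positive weight lie in the hull. Move any other means into the hull as well.

Replace $w_j$ with $(1-s)w_j+s/k$ for a small enough $s\gtrsim1$. Call the result $\vartheta_s$. This lowers $\ell_0$ by at most $2s$. Uniform approximation then gives $\mathrm{KL}(\vartheta^*\Vert\vartheta_s)\le3s$.

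Relative entropy dominates squared Hellinger distance. So the Cauchy–Schwarz inequality gives $|\mathbb E_{\vartheta_s}\mathcal T-\mathbb E_{\vartheta^*}\mathcal T|\lesssim\sqrt s$ with a factor independent of $s$. Lemma 1(b) puts $\theta(\vartheta_s)$ within $O(\sqrt s)$ of $\theta^*$ up to labels and signs. The bias coordinate forces positive signs. Thus $\vartheta$ lies in the $\delta_0$-ball after relabeling and equals $\hat\vartheta$. ∎

### 6.5 Proof of Theorem 1

Choose the parameters in this order.

1. Take $b_0$ and $\Psi_0$ from Lemma 5. Put $\Psi_1=\Psi_0+1$. Take $b\ge b_0$ from Theorem 2.
2. Take $\tau$ small enough relative to $\delta_1$.
3. Take $h$ small enough for all results above and for $h^4(\Psi_1+1)\le1$.
4. Take $R$ above the step counts of Lemmas 5 and 6. Require also that a $\mathrm{Binomial}(R-1,1/50)$ variable exceed $1/g$ with probability at least $1-1/(4K)$.
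5. Take $n$ large enough for all lemmas and for $2Rn^{-1/4}\le\tau h^4$ and $R\eta n^{1/4}\le1/(4K)$.

Each choice is a power of $K$ with an absolute exponent.

Suppose the data are typical and satisfy Lemma 7. Suppose the start is admissible. Markov's inequality shows that all $R$ rounds have $\|\ell-L\|_b\le n^{-1/4}$ except with probability $1/(4K)$. Call this event $\mathcal U$.

*The iterates stay in the good region on $\mathcal U$.* The first round reaches $\Psi\le\Psi_0$ by Lemma 5. Each round increases its own $\ell$. So $L$ falls by at most $2n^{-1/4}$ in any round while the iterates lie in $\Theta(b)$. Thus $\Psi$ never exceeds an earlier value by more than $\tau$.

A point of $\Theta(b)$ with $\Psi\le\Psi_1$ lies in $\Theta(b/2)$ by Theorem 2(a). Its successor lies in $\Theta(b)$ by (9). Induction keeps all later iterates in $\Theta(b)$ with $\Psi\le\Psi_1$.

*Some round starts near the truth.* Call a round after the first *successful* if it gains at least $g$ or starts outside $\{\theta\in\Theta(b):\tau\le\Psi\le\Psi_1\}$. Lemma 6 gives each round conditional success probability at least $1/50$ given the data and the earlier rounds. So more than $1/g$ rounds succeed except with probability $1/(4K)$.

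But on $\mathcal U$ the gains of the rounds after the first sum to at most $h^4(\Psi_1+\tau)\le1$. Hence some round starts with $\Psi<\tau$. The last round then ends with $\Psi\le2\tau$.

*Cooling.* Theorem 2(a) and Lemma 1(b) show that the final $\theta$ is within $O(\sqrt\tau)$ of $\theta^*$ up to labels and signs. The hidden factor does not depend on $\tau$ or $h$. So

$$m_j=\hat C^{1/2}v_j=\pm(\mu_j^*,1)+O\big(\sqrt\tau+n^{-1/2}\big).$$

Division by the last coordinate removes the sign. The resulting parameter is within $\delta_1$ of $\vartheta^*$. Lemma 7 completes the proof. The four failure probabilities sum to at most $1/K$. ∎

## 7. Comparison with Noiseless EM

The *data start* uses equal weights and the means $y_1,\dots,y_k$.

**Lemma 8 [The Data Start Is Admissible]:** *With probability at least $1-1/K$ the data start is admissible after replacing $K$ with an absolute power of $K$.*

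**Proof.** Gaussian concentration gives $|y_j|\lesssim1$ for all $j\le k$ except with probability $1/(2K)$.

Let $a=(a',a_D)$ be a unit vector. Given the label $i$ the variable $\langle a,x\rangle$ is normal with mean $a_D+\langle a',\mu_i^*\rangle$ and standard deviation $|a'|$. Either $|a'|\ge1/(4K)$ or the mean has magnitude at least $\frac12$. Both cases give $\Pr(|\langle a,x\rangle|\le t)\le4Kt$ for $t\le\frac14$.

For each $j$ take $a$ in the range of $P$ and orthogonal to the other $k-1$ starting points. Put $t=1/(8kK^2)$. Then each $Px_j$ is at least $t$ from the span of the other projected points, except with total probability $1/(2K)$. So the $k$th singular value is at least $t/\sqrt k$. ∎

The next theorem adapts the trapping mechanism of [7] to free weights and affinely independent means.

**Theorem 3 [Unbounded Noise Benefit]:** *There is an absolute constant $c$ with the following property. For every sufficiently large square $k=m^2$ there is a mixture that satisfies (2) with $K=2k$. For $k^c\le n\le e^k$ the two algorithms behave as follows from the data start.*

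*(a) Algorithm 1 with $\sigma,R\le k^c$ converges to the global ML estimate with probability at least $1-1/k$.*

*(b) With probability at least $1-(m+2)e^{-m}$, every iterate of noiseless EM is at distance at least $k$ from $\vartheta^*$ under every relabeling.*

**Proof.** Take orthonormal vectors $f_a$ and $e_{al}$ for $1\le a,l\le m$. Give equal weights to the means $kf_a+e_{al}$ in dimension $k+m$. Their Gram matrix dominates the identity. So (2) holds. Part (a) follows from Lemma 8 and Theorem 1.

Call $kf_a$ the center of group $a$. Three events each have probability at most $e^{-m}$ or $me^{-m}$:

- Some sample lies more than $5\sqrt k$ from its group center. This has probability at most $ne^{-2k}\le e^{-m}$.
- Some group has no starting mean. This has probability at most $me^{-m}$.
- Every group has exactly $m$ starting means. This has probability $k!/(m!^mm^k)\le em(2\pi m)^{-m/2}\le e^{-m}$.

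Exclude these events. We claim that each fitted mean stays within $5\sqrt k+1$ of its original group center and that each group keeps total weight at least $1/(2n)$. The claim holds at the start.

Assume it holds now. The kernel $e^{-|y_i-\mu_j|^2/2}$ is at least $e^{-61k}$ within a group and at most $e^{-k^2/2}$ across groups. So each denominator of $r_{ij}$ in (1) lies in $[e^{-63k},1]$. Each sample thus gives at least half of its responsibility to its own group. This preserves the weight bound.

Samples from other groups contribute a fraction at most $e^{125k-k^2/2}$ of each mean update. They lie within $2k$ of the group center. This preserves the distance bound.

Some group therefore holds more than $m$ fitted means forever. Any relabeling matches one of them to a true mean in another group. That mean is at least $k$ away. ∎

## 8. Conclusion and Future Directions

Properly shaped noise makes EM globally convergent in polynomial time for Gaussian mixtures with affinely independent means. The noise shape requires only the second moments of the data. The benefit is non-monotonic in the noise level. No noise can leave EM trapped forever. Very strong noise slows the population iteration because each step in (9) has size $O(\sigma^{-2})$.

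Several questions remain. The exponents in Theorem 1 are large and not optimized, so the best practical noise level is unknown. The proof needs a known common covariance and $k\le d+1$. It uses sign flips and Gaussian noise, so it does not decide whether the alpha-stable noise suggested in [1] also works. The same construction may extend to Baum–Welch training because the one-time marginals of a stationary Gaussian hidden Markov model are Gaussian mixtures.

## Bibliography

[1] O. A. Osoba, *Noise Benefits in Expectation-Maximization Algorithms*, Ph.D. dissertation, University of Southern California, 2013. arXiv:1411.6622.

[2] O. Osoba and B. Kosko, "The noisy expectation-maximization algorithm for multiplicative noise injection," *Fluctuation and Noise Letters*, vol. 15, 1650007, 2016.

[3] A. P. Dempster, N. M. Laird, and D. B. Rubin, "Maximum likelihood from incomplete data via the EM algorithm," *J. Royal Statistical Society B*, vol. 39, 1977.

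[4] L. Xu and M. I. Jordan, "On convergence properties of the EM algorithm for Gaussian mixtures," *Neural Computation*, vol. 8, 1996.

[5] J. Xu, D. Hsu, and A. Maleki, "Global analysis of expectation maximization for mixtures of two Gaussians," *NIPS*, 2016.

[6] C. Daskalakis, C. Tzamos, and M. Zampetakis, "Ten steps of EM suffice for mixtures of two Gaussians," *COLT*, 2017.

[7] C. Jin, Y. Zhang, S. Balakrishnan, M. J. Wainwright, and M. I. Jordan, "Local maxima in the likelihood of Gaussian mixture models: Structural results and algorithmic consequences," *NIPS*, 2016.

[8] M. Zhou, W. Xu, M. Fazel, and S. S. Du, "Global convergence of gradient EM for over-parameterized Gaussian mixtures," arXiv:2506.06584.

[9] Y. Zhang, M. Zhou, W. Xu, M. Fazel, and S. S. Du, "Is $\sqrt d$ separation necessary for gradient EM to learn Gaussian mixtures in high dimensions?" arXiv:2610.07551.

[10] A. Balanov and T. Bendory, "Global convergence of EM for univariate Gaussian mixtures with free weights," arXiv:2612.34252.

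[11] N. Ueda and R. Nakano, "Deterministic annealing EM algorithm," *Neural Networks*, vol. 11, 1998.

[12] G. Elidan, M. Ninio, N. Friedman, and D. Schuurmans, "Data perturbation for escaping local maxima in learning," *AAAI*, 2002.

[13] D. Hsu and S. M. Kakade, "Learning mixtures of spherical Gaussians: Moment methods and spectral decompositions," *ITCS*, 2013.

[14] P. Comon, "Independent component analysis, a new concept?" *Signal Processing*, vol. 36, 1994.

[15] A. Katsevich and A. S. Bandeira, "Likelihood maximization and moment matching in low SNR Gaussian mixture models," arXiv:2006.15202.

[16] Z. Fan, Y. Sun, T. Wang, and Y. Wu, "Likelihood landscape and maximum likelihood estimation for the discrete orbit recovery model," arXiv:2004.00041.

[17] N. Boumal, "Maximizing the 4-norm over orthogonal matrices has a benign landscape," *Race to the Bottom* (blog), 2024, modified 2026.

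[18] D. Jin, "Local maxima of the entrywise $\ell_4$ norm on the orthogonal group," arXiv:2607.12431.

[19] C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, and M. I. Jordan, "How to escape saddle points efficiently," *ICML*, 2017.

[20] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge University Press, 1998.
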